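# The invariant extended Kalman filter need not be an almost global observer

Claude

*Autonomous unpublished manuscript*

## Abstract

Barrau and Bonnabel proved that the invariant extended Kalman filter (IEKF) is a locally stable observer. Topology forbids global convergence on their examples, but leaves room for convergence from almost every initial estimate. We show that this fails too, with noise-free data.

For their car with GPS, driving straight at constant speed, open sets of initial estimates converge to each of infinitely many lanes parallel to the true path, with an explicit spacing $D$. This holds for every positive diagonal process covariance, every isotropic measurement covariance and every positive definite initial covariance. On suitable circles driven slowly, there is an exponentially stable false lock.

On the straight line, with isotropic odometry noise and small heading noise in the tuning, the radius of almost everywhere convergence of the steady-state IEKF lies between $0.37D$ and $D$. In the same regime the conventional EKF converges from almost every initial estimate and covariance.

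Finally, for inertial navigation with landmarks on a horizontal plane, we give constant anisotropic tunings for which the attitude estimate tumbles forever from an open set of initial errors.

## 1 Introduction

When the state of a system contains a rotation, a continuous observer cannot be globally asymptotically stable [2]. The natural goal is then *almost global* convergence, that is, convergence outside a set of initial estimates of measure zero. Specially designed observers reach this goal for attitude estimation [3] and inertial navigation [4]. Liu and Shen [5] obtain global convergence for a class of systems on groups, by embedding them in linear systems and recovering the state through optimization.

The IEKF is more convenient than these designs, because it is tuned like a Kalman filter. Barrau and Bonnabel [1] showed that, for a large class of systems, its error propagates linearly in logarithmic coordinates, however large that error is. They deduced local stability around any trajectory, under the conditions of the linear theory [1, Theorem 4]. From their simulations they also concluded that the IEKF is always superior to the EKF.

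There are reasons to hope that their theorem is far from optimal. The same authors later proved almost global convergence in a special car problem with zero process noise [6]. In alignment experiments, an invariant filter converges in nearly all runs while the EKF mostly fails [7]. Yet the general guarantee has remained local, as recent work points out [5, 8]. We know of no earlier proof that the IEKF fails on an open set of initial estimates in either example of [1].

In Section 2 we write the exact error equation of the car with GPS. In Section 3 we construct its false locks. In Section 4 we bound the convergence radius from both sides and compare with the EKF. In Section 5 we turn to inertial navigation, where a different mechanism operates. The longer proofs are in the appendices.

The contributions are the following.

- For the car, no tuning with positive diagonal $Q$ and isotropic $N$ makes the IEKF almost globally convergent (Theorems 1 and 2).
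- On the straight line, with isotropic odometry noise and small heading noise, the radius of almost everywhere convergence of the steady-state IEKF is determined within a factor $2.7$ (Theorem 3).
- In that regime the conventional EKF converges from almost every initial estimate and covariance (Theorem 4). The comparison made in [1] is therefore reversed for large position errors.
- For inertial navigation, some constant tunings covered by [1, Theorem 5] produce permanent tumbling, around every trajectory (Theorem 5).

## 2 Invariant extended Kalman filtering for the simplified car

We identify $\mathbb R^2$ with $\mathbb C$, and write $a\cdot b$ for the real scalar product. A matrix is *Schur* if its eigenvalues lie in the open unit disc.

### 2.1 An introductory example

The exponential of $SE(2)$ sends $(\varphi,w)\in\mathbb R\times\mathbb C$ to the motion with angle $\varphi$ and translation $J(\varphi)w$, where
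$$
J(\varphi)=\frac{e^{i\varphi}-1}{i\varphi},\qquad J(0)=1,\qquad |J|\le 1 .
$$
An IEKF update thus moves the estimate along a circular arc of length $|w|$ that turns through the angle $\varphi$. If $\varphi$ is a nonzero multiple of $2\pi$, the arc closes and the estimate does not move, whatever $w$ is.

Suppose the filter corrects its heading by $\kappa$ radians per metre of lateral residual. An estimate that drives parallel to the true car, at distance $2\pi/\kappa$, is then never corrected. We will show that this solution attracts an open set of initial estimates. The mechanism resembles that of the accelerator modes of kicked systems [9].

### 2.2 Considered model

The car of [1, Section 4], with constant inputs, is
$$
\dot\theta=\omega,\qquad \dot x=ve^{i\theta},\qquad v>0,\quad 0\le\omega<2\pi .
$$
The exact position $x$ is measured at times $n=0,1,2,\dots$, which fixes the unit of time. We use the error $\hat\chi^{-1}\chi$ just before each measurement. Its components are
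$$
\alpha=\theta-\hat\theta\in\mathbb R/2\pi\mathbb Z,\qquad y=e^{-i\hat\theta}(x-\hat x)=\ell+ih .
$$
We call $\ell$ the longitudinal error and $h$ the lateral error.

The gain $L_n$ consists of a heading row $k_n^T$ and a $2\times2$ position block $K_n$. The left-invariant update of [1] is $\hat\chi^+=\hat\chi\exp(k_n\cdot y_n,\,K_ny_n)$. It gives
$$
\varphi_n=k_n\cdot y_n,\qquad \alpha_{n+1}=\alpha_n-\varphi_n,\qquad y_n^+=e^{-i\varphi_n}\big(y_n-J(\varphi_n)K_ny_n\big).\tag{1}
$$
Propagation then gives
$$
y_{n+1}=e^{-i\omega}\big(y_n^++(e^{i\alpha_{n+1}}-1)d\big),\qquad d=vJ(\omega)\ne0.\tag{2}
$$

### 2.3 IEKF gain tuning

Throughout Sections 2–4, a *tuning* consists of
$$
Q=\operatorname{diag}(q,q_1,q_2)\succ0,\qquad N=\sigma^2I_2\succ0,\qquad P_0\succ0 .
$$
The matrices $Q$ and $N$ have the form used in the simulations of [1]. The linearized model is $A(a,z)=(0,\,iva-i\omega z)$ and $H(a,z)=z$. Put $\Phi=e^A$ and $Q_d=\int_0^1e^{tA}Qe^{tA^T}dt$, and write
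$$
P_n=\begin{pmatrix}p_n&b_n^T\\ b_n&\Sigma_n\end{pmatrix},\qquad S_n=\Sigma_n+\sigma^2I .
$$
The gains are $k_n=S_n^{-1}b_n$ and $K_n=\Sigma_nS_n^{-1}$, and
$$
P_n^+=\begin{pmatrix}p_n-k_n\cdot b_n&\sigma^2k_n^T\\ \sigma^2k_n&\sigma^2K_n\end{pmatrix},\qquad P_{n+1}=\Phi P_n^+\Phi^T+Q_d.\tag{3}
$$

We use the following classical facts [10], which hold whenever $(\Phi,H)$ is observable and $Q_d\succ0$.

- The Riccati map has a unique positive definite fixed point $P_\infty$.
- Its iterates converge to $P_\infty$ exponentially, uniformly for $P_0$ in compact sets.
- For the stationary gain $L$, the matrix $F=\Phi(I-LH)$ is Schur.
- The derivative of the Riccati map at $P_\infty$ is $\delta P\mapsto F\,\delta P\,F^T$.

Gains and covariance blocks without an index denote stationary values. The next lemma lets us pass from late times back to the initial time.

**Lemma 1.** *For every $n$, the map $(\alpha_0,y_0)\mapsto(\alpha_n,y_n)$ is continuous and onto.*

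*Proof.* Replace $(k_n,K_n)$ by $(tk_n,tK_n)$ in (1), with $t\in[0,1]$. This joins $y\mapsto y^+$ to the identity through maps satisfying $|y^+|\ge(1-\|K_n\|)|y|$. Since $\|K_n\|<1$, the homotopy is proper. So $y\mapsto y^+$ has degree one and is onto. Any value of $\alpha_{n+1}$ is then obtained by choosing $\alpha_n$, and propagation is a bijection. ∎

## 3 False locks of the simplified car

### 3.1 The straight line

**Theorem 1.** *Let $\omega=0$, and take any $v>0$ and any tuning. Define $s>\sigma$ and $D$ by*
$$
s+\frac{\sigma^2}{s}=\frac{v\sqrt q}{2}+\sqrt{4\sigma^2+q_2+\frac{qv^2}{12}},\qquad D=\frac{2\pi s}{\sqrt q}.\tag{4}
$$
*For each integer $m\neq0$ there is a nonempty open set of initial estimates for which*
$$
\alpha_n\to0,\qquad h_n\to mD,\qquad \ell_n\ \text{converges}.
$$
*If $P_0=P_\infty$, this set contains the estimate with error $(\alpha_0,y_0)=(0,imD)$.*

*Proof.* We first compute the stationary gain. The Riccati equation splits into a longitudinal block and a lateral block $(\alpha,h)$. Hence $k=(0,\kappa)$ and $K=\operatorname{diag}(c_1,c_2)$. The lateral block of $F$ is
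$$
B=\begin{pmatrix}1&-\kappa\\ v&1-c_2-v\kappa\end{pmatrix}.
$$
It is Schur and $\det(I-B)=v\kappa$, so $\kappa>0$.

With $s^2=S_{22}$ and $p^+=p-k\cdot b>0$, the lateral equations in (3) are
$$
\kappa^2s^2=q,\qquad \kappa s^2=\kappa\sigma^2+vp^++\tfrac12qv,
$$
$$
s^2-\sigma^2=\sigma^2-\sigma^4/s^2+2v\kappa\sigma^2+v^2p^++q_2+\tfrac13qv^2 .
$$
Eliminating $\kappa$ and $p^+$ shows that $t=s+\sigma^2/s$ satisfies
$$
t^2-v\sqrt q\,t=4\sigma^2+q_2-qv^2/6 .
$$
The second lateral equation gives $t>v\sqrt q/2$. This proves (4), with $D=2\pi/\kappa$.

Now consider (1)–(2) with the stationary gain, in the coordinates $u=(\alpha,h-mD)$ and $\ell$. Since $J(2\pi m)=0$, every point of the line $u=0$ is fixed. When $\ell=0$, equation (1) gives
$$
h^+=h\cos(\kappa h)-\frac{c_2}{\kappa}\sin(\kappa h).\tag{5}
$$
The derivative of (5) at $h=mD$ is $1-c_2$. The derivative of the new $u$ with respect to $u$, at $(u,\ell)=(0,0)$, is therefore exactly $B$.

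Choose a norm with $\|B\|<1$. The sequence $g_n=|k_n-k|+\|K_n-K\|$ is summable. The map is smooth in both the error and the gain, and it fixes the line $u=0$ at the stationary gain. So there are $\lambda<1$, $r>0$ and $C$ such that, for large $n$ and $\|u_n\|,|\ell_n|\le r$,
$$
\|u_{n+1}\|\le\lambda\|u_n\|+Cg_n,\qquad |\ell_{n+1}-\ell_n|\le C\|u_n\|+Cg_n .
$$
Starting from a time $n_0$, and as long as the orbit stays in this box, we get
$$
\sum\|u_n\|+\sum|\ell_{n+1}-\ell_n|\le C'\Big(\|u_{n_0}\|+\sum_{n\ge n_0}g_n\Big).
$$
Take $n_0$ large and $(u_{n_0},\ell_{n_0})$ in a small open ball around zero. By induction the orbit never leaves the box. Hence $u_n\to0$ and $\ell_n$ converges.

By Lemma 1, the preimage of this ball at time $0$ is open and nonempty. If $P_0=P_\infty$, then $g_n=0$ and we may take $n_0=0$. ∎

**Remark 1.** The matrix that attracts the estimate to a false lane is the matrix $B$ that makes the filter locally stable. So the lanes also exist for every constant gain of the form $k=(0,\kappa)$, $K=\operatorname{diag}(c_1,c_2)$ that stabilizes the linearized error, whether or not it comes from a Riccati equation.

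**Remark 2.** Take $Q=\operatorname{diag}((\pi/180)^2,10^{-4},10^{-4})$ and one measurement per second, as in [1], with $v=1$ m/s. Formula (4) gives $D\approx395$ m for $\sigma=1$ m, and $D\approx14.5$ m for $\sigma=2$ cm. The covariance does not depend on the estimate, so the filter reports its usual accuracy on a false lane.

### 3.2 The circle

The equilibria of Theorem 1 form lines, and the true trajectory is unbounded. Neither feature is needed for a false lock.

**Theorem 2.** *Fix any tuning and an integer $m\ge1$. There is a nonempty open interval of radii $\rho$ with the following property. For each such $\rho$ and all small enough $v>0$, with $\omega=v/\rho$, the error map of the stationary gain has an exponentially stable fixed point satisfying*
$$
k\cdot y=2\pi m,\qquad 144^\circ<\alpha<180^\circ .
$$
*For every $P_0$, the error converges to this point from a nonempty open set of initial estimates.*

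The proof is in Appendix A. At this fixed point the estimate drives on the true circle, behind the car by the angle $\alpha$. By exponential stability, the lock survives small changes of the parameters and sufficiently small bounded measurement noise.

## 4 Stability properties for small heading noise

In this section $\omega=0$ and $q_1=q_2$. The numbers $v,\sigma,q_1$ are fixed, and $q$ is small. Let $c=c_1\in(0,1)$ be the longitudinal gain, which does not depend on $q$. As $q\to0$ we have $c_2\to c$, and $D$ is of order $q^{-1/2}$.

### 4.1 The convergence radius of the IEKF

The function $\varphi\cot(\varphi/2)$ decreases from $2$ to $0$ on $[0,\pi]$, and exceeds $1$ at $\varphi=2.33$. Let $\varphi_c\in(2.33,\pi)$ be the point where it equals $c$.

**Theorem 3.** *Let $\omega=0$, $q_1=q_2$ and $P_0=P_\infty$.*

1. *For each $\bar\varphi\in(0,\varphi_c)$ and all small enough $q$, the IEKF error tends to zero from almost every $(\alpha_0,y_0)$ with $|y_0|\le\bar\varphi D/2\pi$. There is no restriction on $\alpha_0$.*
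2. *There is $\delta>0$, independent of $q$, such that for all small enough $q$, every initial error with $|\alpha_0|<\delta$ and $|y_0-iD|<\delta D$ converges to the lane $h=D$.*

The largest position radius for almost everywhere convergence thus lies between $0.37D$ and $D$. Moreover, suppose the initial heading is uniformly distributed, and the initial position error is independent and uniform in the disc of radius $2D$. Then the probability of a false lock stays bounded away from zero as $q\to0$.

### 4.2 Comparison with the conventional EKF

Consider the EKF used in [1], which corrects $(\hat\theta,\hat x)$ additively. Express its error and covariance in the frame of the estimate. It then obeys (1)–(3) with two changes: $J(\varphi_n)$ is replaced by $1$, and the position coordinates of $P_n^+$ are rotated by $-\varphi_n$.

**Theorem 4.** *Let $\omega=0$ and $q_1=q_2$. There is $q_0=q_0(v,\sigma,q_1)>0$ such that the following holds for $q<q_0$. For every initial estimate and every $P_0\succ0$, the EKF error tends either to $(0,0)$ or to $(\pi,-2v/c)$. The second case occurs only for a set of pairs (initial estimate, $P_0$) of measure zero.*

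For such $q$ and almost every $P_0$, the EKF therefore converges from almost every point of the open sets on which the identically tuned IEKF locks onto a false lane.

Theorems 3 and 4 are proved in Appendix B. In both cases the position error first enters a bounded set, and the heading error then behaves like a damped pendulum. The first step holds from any distance for the EKF, but only from a distance of order $D$ for the IEKF.

## 5 Navigation on flat earth

### 5.1 Considered model

Consider the inertial navigation system of [1, Section 5], with gravity $\mathbf g=-ge_3$, $g>0$, and one observation per unit time. The landmarks $p_1,\dots,p_\nu$ are not collinear and lie in a horizontal plane. We put the origin at their centroid, and take their principal axes as horizontal axes.

Write the right-invariant error as $\eta=\hat\chi\chi^{-1}=(R,w,x)\in SE_2(3)$. Whatever the inputs, propagation over one period is
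$$
(R,w,x)\mapsto\Big(R,\ w+\mathbf g-R\mathbf g,\ x+w+\tfrac12(\mathbf g-R\mathbf g)\Big).\tag{6}
$$
The innovation of landmark $j$ is $Rp_j+x-p_j$. In particular, $x$ is the mean innovation.

### 5.2 IEKF gain tuning

We take the constant design matrices
$$
\hat N=\nu I,\qquad \hat Q=\operatorname{diag}\big(\varepsilon^6I_3;\ \varepsilon^6,\varepsilon^6,\mu^4;\ 0_3\big),\tag{7}
$$
and start the covariance at its stationary value. For $\varepsilon\ll\mu$, this is a tight tuning in which only the vertical acceleration is distrusted. The filter is locally stable by [1, Theorem 5]. Since $L=P^+H^T\hat N^{-1}$, the update is
$$
\eta^+=\exp(\delta)\,\eta,\qquad \delta=-P^+\Big(\tfrac1\nu\sum_jp_j\times Rp_j,\ \ 0,\ \ x\Big).\tag{8}
$$

### 5.3 A tumbling estimate

**Theorem 5.** *There is $\mu_0>0$ such that, for each $\mu\in(0,\mu_0)$ and all small enough $\varepsilon>0$, the filter (6)–(8) has a nonempty open forward-invariant set of errors with the following properties, around every trajectory.*

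1. *The set contains errors with exact attitude, $R=I$.*
2. *Every update rotates the attitude estimate by an angle between $\mu/2$ and $2\mu$.*
3. *The mean innovation satisfies $|x|\ge\mu/\varepsilon^3$ at every measurement.*
4. *The attitude error exceeds $179^\circ$ infinitely often.*

The proof is in Appendix C. The rotation corrections are now small, so the closing of arcs plays no role. Instead, each attitude correction rotates the position and velocity errors, and this sustains an oscillation of the vertical loop.

## 6 Conclusion

The local stability theorem of [1] cannot be extended to an almost global one, on either of the two systems that illustrate it. For the car this holds for every tuning with positive diagonal $Q$ and isotropic $N$. In the small heading noise regime of Section 4, the false lanes give the convergence radius within a factor $2.7$, while the conventional EKF has no such limit.

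Our results concern the update of [1]. They do not cover its iterated version [11] or versions with a covariance reset [12]. Theorem 5 uses a constant anisotropic $\hat Q$, and leaves open the estimate-dependent tuning of [1, Theorem 6].

## Appendix A. Proof of Theorem 2

### A.1 The gain at low speed

Fix $\rho$ and let $v\to0$, with $\omega=v/\rho$. Let $\mathcal R$ be the rotation by $-\omega$, and put $d^\perp=id=v(e_2+O(v))$. The stationary equations (3) read
$$
k\cdot Sk=q,\qquad Sk=\mathcal R(\sigma^2k+p^+d^\perp)+O(v),
$$
$$
\Sigma=\mathcal R\Big(\sigma^2K+\sigma^2\big(k\,d^{\perp T}+d^\perp k^T\big)+p^+d^\perp d^{\perp T}\Big)\mathcal R^T+\operatorname{diag}(q_1,q_2)+O(v).
$$
The first gives $|k|\le\sqrt q/\sigma$ and $|Sk|\le\sqrt{q\|S\|}$. The second then gives $vp^+\le C(1+\|S\|^{1/2})$, and the third gives $\|S\|\le C+Cv\|S\|^{1/2}$. Hence $S$ and $vp^+$ stay bounded.

Any limit point satisfies $\Sigma^2(\Sigma+\sigma^2I)^{-1}=\operatorname{diag}(q_1,q_2)$. The function $t\mapsto t^2/(t+\sigma^2)$ is injective on $[0,\infty)$, so this determines $\Sigma$ as a positive diagonal matrix. The second equation then makes $\Sigma k$ a nonnegative multiple of $e_2$, and the first fixes the length of $k$. Therefore
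$$
k\to(0,\bar\kappa),\qquad K\to\operatorname{diag}(\bar c_1,\bar c_2),
$$
where $\bar\kappa>0$ and $\bar c_1,\bar c_2\in(0,1)$ do not depend on $\rho$.

### A.2 The fixed point

Put $\bar h=2\pi m/\bar\kappa$. The radii in the theorem are
$$
\rho=\frac{\bar h^2+\bar\ell^2}{2\bar h},\qquad 0<\bar\ell<\frac{2-\bar c_2}{\bar\kappa}.
$$
For such a radius, $\bar\ell+i\bar h=i\rho(1-e^{i\bar\alpha})$ with $\tan(\bar\alpha/2)=\bar h/\bar\ell>\pi$. Thus $144^\circ<\bar\alpha<180^\circ$.

Since $d=i\rho(1-e^{i\omega})$, propagation fixes every error of the form $(\alpha,\,i\rho(1-e^{i\alpha}))$. The update also fixes it if
$$
k\cdot i\rho(1-e^{i\alpha})=2\pi m .
$$
In the limit $v=0$ this equation has the root $\bar\alpha$, where the left side has derivative $\bar\kappa\bar\ell>0$. For small $v$ we therefore obtain a fixed point $(\alpha_*,y_*)$, which tends to $(\bar\alpha,\bar\ell+i\bar h)$.

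### A.3 Stability

Use the local coordinates $\zeta=(a,z)$ defined by $\alpha=\alpha_*+a$ and $y=y_*+iay_*+z$. Then
$$
\varphi-2\pi m=k\cdot(iay_*+z)=:\gamma^T\zeta .
$$
We have $J(2\pi m+\psi)=\psi/(2\pi m)+O(\psi^2)$. So the update has derivative $I-X\gamma^T$, where $X=(1,\,Ky_*/2\pi m)$.

Differentiating (2) shows that propagation has derivative $\Phi=e^{vA_1}$, where $A_1(a,z_1,z_2)=(0,\ z_2/\rho,\ a-z_1/\rho)$. As $v\to0$,
$$
\gamma\to(\bar\kappa\bar\ell,\,0,\,\bar\kappa),\qquad X\to(1,\,\xi,\,\bar c_2/\bar\kappa),\qquad \xi=\frac{\bar c_1\bar\ell}{2\pi m}<\rho .
$$
Hence $\gamma^TX\to\bar\kappa\Lambda\in(0,2)$, where $\Lambda=\bar\ell+\bar c_2/\bar\kappa$.

Split the tangent space as $\ker\gamma^T\oplus\mathbb RX$, with coordinates $(a,z_1)$ on the first summand. The Jacobian $\Phi(I-X\gamma^T)$ becomes
$$
\begin{pmatrix}I+vE+o(v)&O(v)\\ O(v)&1-\bar\kappa\Lambda+o(1)\end{pmatrix}.
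$$
Here $E$ is the limit of $A_1$ restricted to $\ker\gamma^T$ and projected back along $X$:
$$
E=\begin{pmatrix}-1/\Lambda&1/(\rho\Lambda)\\ -\bar\ell/\rho-\xi/\Lambda&\xi/(\rho\Lambda)\end{pmatrix}.
$$
Its trace $-(1-\xi/\rho)/\Lambda$ is negative, and its determinant $\bar\ell/(\rho^2\Lambda)$ is positive. So its eigenvalues $s_1,s_2$ have negative real parts.

The eigenvalues of the Jacobian are $1+vs_j+o(v)$ and $1-\bar\kappa\Lambda+o(1)$. All three lie in the open unit disc for small $v$.

For a general $P_0$ the gains converge to the stationary ones. A small ball around $(\alpha_*,y_*)$, taken at a late enough time, is therefore attracted to that point. Lemma 1 completes the proof. ∎

## Appendix B. Proofs of Theorems 3 and 4

### B.1 Preliminary lemmas

The first lemma is a standard argument, used for instance in [13]. We include it because our maps need not be invertible.

**Lemma 2.** *Let $G$ be a real-analytic self-map of a connected manifold, whose derivative is invertible at some point. Let $z$ be a fixed point at which the derivative has an eigenvalue of modulus greater than one. Then the set of orbits converging to $z$ has measure zero.*

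*Proof.* Near $z$, use the unstable and centre-stable subspaces of $DG(z)$, with adapted norms. In a small neighbourhood, the cone $|\Delta_u|\ge|\Delta_{cs}|$ is invariant for the difference $\Delta$ of two orbits, and $|\Delta_u|$ grows geometrically inside it. The points whose orbits stay in this neighbourhood thus lie on a Lipschitz graph over the centre-stable subspace, which is a null set.

Every orbit converging to $z$ starts in an iterated preimage of that set. By analyticity, $G$ is a local diffeomorphism outside a null set, so preimages of null sets are null. ∎

The second lemma is the damped pendulum estimate. The sequences $\beta_n$ and $\tau_n$ will be two entries of the EKF covariance.

**Lemma 3.** *Given $v>0$, $C\ge1$ and $\lambda\in(0,1)$, the following holds for all small enough $\epsilon>0$. Suppose that real sequences satisfy, for all large $n$,*
$$
\alpha_{n+1}=\alpha_n-\varphi_n,\qquad \epsilon/C\le\kappa_n\le C\epsilon,\qquad|\kappa_{n+1}-\kappa_n|\le C\epsilon^2,
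$$
$$
\begin{aligned}
|\varphi_n-\kappa_nh_n|&\le C(|\beta_n|+\epsilon|\tau_n|),\\
|h_{n+1}-vf(\alpha_{n+1})|&\le\lambda|h_n|+C(|\tau_n|+|\varphi_n|),\\
|\beta_{n+1}|&\le\lambda|\beta_n|+C\epsilon(|\tau_n|+|\varphi_n|),\\
|\tau_{n+1}|&\le\lambda|\tau_n|+C(|\beta_{n+1}|+|\varphi_n|).
\end{aligned}\tag{9}
$$
*Assume either that $f=\sin$, or that $f(\alpha)=-\alpha$ and $(\alpha_n)$ is bounded. Then $h_n$, $\varphi_n$, $\beta_n$, $\tau_n$ and $f(\alpha_n)$ are square summable.*

*Proof.* Let $\|\cdot\|$ be the $\ell^2$ norm over $n_0\le n\le n_1$, with $n_0$ large and fixed. Constants $C'$ depend only on $v,C,\lambda$. Terms $O(\cdot)$ may also depend on $\epsilon$ and on the sequences, but not on $n_1$.

For small $\epsilon$, the last two lines of (9) give
$$
\|\tau\|+\|\beta\|/\epsilon\le C'\|\varphi\|+O(1).
$$
The first line then gives
$$
\|\varphi\|\le C'\epsilon\|h\|+O(1),\qquad\|\varphi-\kappa h\|\le C'\epsilon^2\|h\|+O(1).
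$$
By the second line, $vf(\alpha_n)=h_n-\lambda_nh_{n-1}+r_n$, where $|\lambda_n|\le\lambda$ and $\|r\|\le C'\epsilon\|h\|+O(1)$.

Let $U$ be a primitive of $f$. It is bounded along $(\alpha_n)$, and $|U''|\le1$. Thus
$$
U(\alpha_n)-U(\alpha_{n+1})\ge\varphi_nf(\alpha_n)-\varphi_n^2/2 .
$$
Multiply by $v$, sum over $n$, and insert the preceding bounds:
$$
\sum\kappa_n\big(h_n^2-\lambda|h_nh_{n-1}|\big)\le C'\epsilon^2\|h\|^2+O(1+\|h\|).
$$
Since $\kappa_n$ varies slowly,
$$
\sum\kappa_n|h_nh_{n-1}|\le\sum\kappa_nh_n^2+C\epsilon^2\|h\|^2+O(1).
$$
Hence $\big((1-\lambda)\epsilon/C-C'\epsilon^2\big)\|h\|^2\le O(1+\|h\|)$. For small $\epsilon$ this bounds $\|h\|$ independently of $n_1$. The other sequences are controlled by $h$. ∎

### B.2 Proof of Theorem 3

*Part 1.* A direct computation gives
$$
|1-cJ(\varphi)|^2=1-c\,|J(\varphi)|^2\big(\varphi\cot(\varphi/2)-c\big).
$$
So $\max_{|\varphi|\le\bar\varphi}|1-cJ(\varphi)|<1$. Since $K\to cI$, there is $\lambda_1<1$ such that, for small $q$,
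$$
|y_n|\le\bar\varphi/\kappa\quad\Longrightarrow\quad|y_{n+1}|\le\lambda_1|y_n|+2v\le\bar\varphi/\kappa .
$$
Every orbit starting in this disc therefore eventually satisfies $|y_n|\le C$, with $C$ independent of $q$. From then on,
$$
y_{n+1}=(I-K)y_n+v(e^{i\alpha_{n+1}}-1)+O(|\varphi_n|),\qquad\varphi_n=\kappa h_n.\tag{10}
$$

Apply Lemma 3 with $\epsilon=\kappa_n=\kappa$ and $\beta_n=\tau_n=0$. It shows that $h_n$, $\varphi_n$ and $\sin\alpha_n$ tend to zero. Hence $\alpha_n$ tends to $0$ or $\pi$ modulo $2\pi$. By (10), the error tends to $(0,0)$ or to $(\pi,-2v/c)$.

At the second fixed point, reflection symmetry splits off a lateral block $B_\pi$ of the Jacobian. Its first row is $(1,-\kappa)$ and its lower left entry is $-v$. So $\det(I-B_\pi)=-v\kappa<0$, and there is a real eigenvalue greater than one. The map is analytic, and its derivative $F$ at the origin is invertible. Lemma 2 concludes.

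*Part 2.* Write $\kappa y=\tilde\ell+i(2\pi+\psi)$. In these coordinates the update depends only on $c_1$ and $c_2$, and it fixes every point with $\psi=0$. By (5), in the box $|\alpha|,|\tilde\ell|,|\psi|\le r$ we have
$$
\begin{aligned}
\alpha_{n+1}&=\alpha_n-\psi_n,\\
\psi_{n+1}&=(1-c_2+O(r))\psi_n+\kappa v\sin\alpha_{n+1},\\
\tilde\ell_{n+1}&=\tilde\ell_n+O(|\psi_n|+\kappa v|\alpha_{n+1}|),
\end{aligned}
$$
with constants independent of $q$. Put $u=\alpha-\psi/c_2$. Then
$$
u_{n+1}=u_n-(\kappa v/c_2)\sin u_n+O\big((r+\kappa v)|\psi_n|\big).
$$
For small $r$ and $q$ this yields
$$
|u_{n+1}|\le(1-\tfrac12\kappa v)|u_n|+\tfrac{c}{16}|\psi_n|,\qquad|\psi_{n+1}|\le(1-\tfrac c2)|\psi_n|+\kappa v|u_n| .
$$

The quantity $V_n=4|u_n|+|\psi_n|$ therefore satisfies
$$
V_n-V_{n+1}\ge\kappa v|u_n|+\tfrac c4|\psi_n|,\qquad |\tilde\ell_{n+1}-\tilde\ell_n|\le C(V_n-V_{n+1}).
$$
Orbits starting in a smaller box, independent of $q$, thus stay in the box of size $r$. Along them $V_n\to0$ and $\tilde\ell_n$ converges. ∎

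### B.3 Proof of Theorem 4

Put $\epsilon=\sqrt q\le1$ and $M_n=I-K_n=\sigma^2S_n^{-1}$. Let $\mathcal R_n$ be the rotation by $-\varphi_n$, and put $\tilde b_n=\mathcal R_nM_nb_n$. Together with $\alpha_{n+1}=\alpha_n-\varphi_n$, the EKF is the following analytic map of $(\alpha,y,P)$:
$$
\begin{aligned}
y_{n+1}&=\mathcal R_nM_ny_n+v(e^{i\alpha_{n+1}}-1),\\
p_{n+1}&=p_n-k_n\cdot b_n+\epsilon^2,\\
b_{n+1}&=\tilde b_n+v\big(p_{n+1}-\tfrac12\epsilon^2\big)e_2,\\
\Sigma_{n+1}&=\sigma^2\mathcal R_nK_n\mathcal R_n^T+q_1I+v\big(\tilde b_ne_2^T+e_2\tilde b_n^T\big)+v^2\big(p_{n+1}-\tfrac23\epsilon^2\big)e_2e_2^T .
\end{aligned}\tag{11}
$$
Below, constants depend only on $v,\sigma,q_1$. Each estimate holds from some time on, and that time may depend on the orbit and on $\epsilon$.

**Step 1: first bounds.** For $n\ge1$ we have $P_n\succeq Q_d$, so $\Sigma_n\succeq q_1I$ and
$$
\|M_n\|\le\lambda:=\sigma^2/(\sigma^2+q_1)<1 .
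$$
The first line of (11) gives $y_n=O(1)$.

Next we show that $p_n=O(\epsilon)$. Along a fixed orbit, the covariance in the fixed frame is the Kalman covariance of a linear stochastic model
$$
a_{j+1}=a_j+\xi_j,\qquad z_{j+1}=z_j+va_ju_j+\xi_j',\qquad Y_j=z_j+\xi_j'' .
$$
Here the $u_j$ are known unit vectors, $\xi_j$ has variance $\epsilon^2$, and the other noises have variance $O(1)$.

The quantity $u_j\cdot(Y_{j+1}-Y_j)/v$ equals $a_j$ up to an error of variance $O(1)$. These errors are independent for indices at least two apart. The average of the last $\lceil1/\epsilon\rceil$ available quantities therefore estimates $a_n$ with error variance $O(\epsilon)+O(\epsilon^2/\epsilon)=O(\epsilon)$. Optimality of the Kalman filter gives $p_n=O(\epsilon)$.

By (11), it follows that $b_n$, $k_n$ and $\varphi_n$ are $O(\epsilon)$, and that $p_{n+1}-p_n=O(\epsilon^2)$.

**Step 2: the gain.** Let $\varsigma>0$ solve $\varsigma=\sigma^2\varsigma/(\varsigma+\sigma^2)+q_1$, so that $c=\varsigma/(\varsigma+\sigma^2)$. The identity $\sigma^2(K_n-cI)=(1-c)M_n(\Sigma_n-\varsigma I)$ gives
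$$
\|\Sigma_{n+1}-\varsigma I\|\le\lambda\|\Sigma_n-\varsigma I\|+O(\epsilon).
$$
Hence $\Sigma_n=\varsigma I+O(\epsilon)$. Then $b_{n+1}=(1-c)b_n+vp_{n+1}e_2+O(\epsilon^2)$. Since $p_n$ varies slowly,
$$
b_n=\frac vc\,p_ne_2+O(\epsilon^2),\qquad p_{n+1}=p_n+\epsilon^2-\Gamma p_n^2+O(\epsilon^3),\qquad\Gamma=\frac{v^2}{c^2(\varsigma+\sigma^2)}.
$$
While $\Gamma p_n^2\le\epsilon^2/2$, the sequence $p_n$ increases by at least $\epsilon^2/4$ per step. It never decreases by more than $O(\epsilon^2)$ in one step. So eventually $p_n\ge\epsilon/C$. The component $\kappa_n=(k_n)_2$ therefore satisfies the hypotheses of Lemma 3.

**Step 3: convergence.** Put $\beta_n=(b_n)_1$ and $\tau_n=(\Sigma_n)_{12}$. We have
$$
(M_n)_{12}=O(|\tau_n|),\qquad\sigma^2(K_n)_{12}=\tau_n\det M_n,\qquad(k_n)_1=O(|\beta_n|+\epsilon|\tau_n|).
$$
The four inequalities (9), with $f=\sin$, follow in order from:

- the definition $\varphi_n=k_n\cdot y_n$;
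- the second component of the equation for $y$ in (11);
- the first component of the equation for $b$;
- the off-diagonal entry of the equation for $\Sigma$.

By Lemma 3, $\varphi_n\to0$ and $\sin\alpha_n\to0$. So $\alpha_n$ tends to $0$ or $\pi$.

The covariance stays in a compact set of positive definite matrices, and obeys the Riccati map (3) up to an error tending to zero. The iterates of that map converge uniformly on compact sets, so $P_n\to P_\infty$. The first line of (11) now shows that every orbit tends to one of the two fixed points
$$
z_0=(0,0,P_\infty),\qquad z_\pi=(\pi,-2v/c,P_\infty).
$$

**Step 4: the second fixed point is unstable.** At $z_0$ the Jacobian is block triangular, with diagonal blocks $F$ and $\delta P\mapsto F\,\delta P\,F^T$. It is therefore invertible and Schur.

Near $z_\pi$, the map commutes with the reflection that changes the signs of $(\alpha-\pi,h,\beta,\tau)$. Its Jacobian thus splits into an odd block, in these four variables, and an even block. The even block is triangular, with diagonal blocks $1-c$ and a restriction of $\delta P\mapsto F\,\delta P\,F^T$. So it is Schur.

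The constant orbit $z_\pi$ satisfies Steps 1 and 2. After doubling the constants, the one-step inequalities (9) hold in a neighbourhood of $z_\pi$. They pass to the linearization, with $f(a)=-a$ and constant $\kappa_n$. By Lemma 3, every bounded orbit of the odd block tends to zero. Hence that block has no eigenvalue on the unit circle.

If the odd block were Schur, both $z_0$ and $z_\pi$ would have open basins. By Step 3 these basins would partition the connected state space, which is impossible. So there is an eigenvalue of modulus greater than one at $z_\pi$, and Lemma 2 concludes. ∎

## Appendix C. Proof of Theorem 5

### C.1 The stationary gain

Let $\xi\in\mathbb R^3$ be the linearized attitude error. By our choice of frame, $H^T\hat N^{-1}H=\operatorname{diag}(\mathcal I,0,I)$, where $\mathcal I$ is diagonal and positive. The Riccati equation splits into the four blocks
$$
(\xi_2,w_1,x_1),\qquad(-\xi_1,w_2,x_2),\qquad(w_3,x_3),\qquad\xi_3 .
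$$

The first two blocks have dynamics $A_0(a,w,x)=(0,ga,w)$. In either of them, write $P^+=\varepsilon\,T\tilde PT$ with $T=\operatorname{diag}(\varepsilon^2,\varepsilon,1)$. The stationary equation becomes
$$
\tilde P=\Big[\big(e^{\varepsilon A_0}\tilde Pe^{\varepsilon A_0^T}+\varepsilon e_1e_1^T+O(\varepsilon^2)\big)^{-1}+\varepsilon e_3e_3^T+O(\varepsilon^5)\Big]^{-1}.
$$
Subtract $\tilde P$ and divide by $\varepsilon$. The resulting equation is smooth in $(\tilde P,\varepsilon)$, and at $\varepsilon=0$ it reads
$$
A_0\tilde P+\tilde PA_0^T+e_1e_1^T-\tilde Pe_3e_3^T\tilde P=0 .
$$
This Riccati equation is controllable and observable. It has a positive definite solution for which $A_0-\tilde Pe_3e_3^T$ is Hurwitz. The $(1,1)$ entry gives $\tilde P_{13}^2=1$, and the Hurwitz property forces $\tilde P_{13}=1$.

The linearization at this solution is an invertible Lyapunov operator. By the implicit function theorem and uniqueness of the stationary covariance,
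$$
P^+=O(\varepsilon),\qquad P^+_{ax}=\varepsilon^3(1+o(1))
$$
in both horizontal blocks. The scalar yaw block also tends to zero with $\varepsilon$.

The vertical block does not depend on $\varepsilon$. The same argument applies to it with $P^+=\mu T\tilde PT$ and $T=\operatorname{diag}(\mu,1)$. As $\mu\to0$, it gives
$$
P^+_{w_3x_3}=\mu^2(1+o(1)),\qquad P^+_{x_3x_3}=\sqrt2\,\mu(1+o(1)).
$$

### C.2 The rescaled error equation

Set $x=\mu\varepsilon^{-3}X$ and $w=\mu^2\varepsilon^{-3}W$. The gravity terms in (6) and the sum in (8) are bounded uniformly in $R$. Their effect on $(X,W)$, and on the rotation part of $\delta$, vanishes as $\varepsilon\to0$ with $\mu$ fixed.

Choose $\varepsilon$ small enough in terms of $\mu$. The rotation part of $\delta$ is then $\mu\,\Omega+o(\mu)$, where $\Omega=X\times e_3$. One update followed by one propagation is
$$
(X,W)\mapsto(X,W)+\mu\,\mathcal F(X,W)+o(\mu),\tag{12}
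$$
uniformly for $R\in SO(3)$ and bounded $(X,W)$. The vector field $\mathcal F$ is
$$
\dot X=W+\Omega\times X-\sqrt2\,X_3e_3,\qquad\dot W=\Omega\times W-X_3e_3 .
$$

Put $t=1/\sqrt2$. The point $X=(1,0,t)$, $W=(t,0,0)$ is an equilibrium. The field commutes with rotations about $e_3$, so this point generates a circle $\mathcal C$ of equilibria.

At this point the Jacobian is block diagonal. Its blocks in the variables $(X_1,X_3,W_1,W_3)$ and $(X_2,W_2)$ are
$$
\begin{pmatrix}-t&-1&1&0\\2&-2t&0&1\\0&0&0&-1\\t&-1&1&0\end{pmatrix},\qquad\begin{pmatrix}-t&1\\0&0\end{pmatrix}.
$$
The first has characteristic polynomial $z^4+3tz^3+5z^2+6tz+2$. Its coefficients are positive, and
$$
(3t)(5)(6t)-(6t)^2-2(3t)^2=18>0 .
$$
It is therefore Hurwitz, by the Routh–Hurwitz criterion. The second block has eigenvalues $-t$ and $0$, and the zero eigenvalue belongs to the tangent of $\mathcal C$.

### C.3 The invariant set

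Rotations about $e_3$ act freely near $\mathcal C$. In the quotient, $\mathcal C$ is an equilibrium with Hurwitz linearization. Lift a quadratic Lyapunov function from the quotient. This gives a smooth function $V$, comparable to the squared distance to $\mathcal C$, such that $\nabla V\cdot\mathcal F\le-aV$ near $\mathcal C$ for some $a>0$.

By (12), one step sends $V$ to at most $(1-a\mu)V+o(\mu)$. Fix a small $r>0$. For small $\mu$, and then small $\varepsilon$, the open set
$$
SO(3)\times\{V<r^2\}
$$
is forward invariant. On it, $|\Omega|=1+O(r)$ and $|X|=\sqrt{3/2}+O(r)$. This proves assertions 1–3.

On this set $\mathcal F=O(r)$. Over $\lceil2\pi/\mu\rceil$ consecutive steps, $\Omega$ therefore stays within $O(r)+o(1)$ of a fixed unit vector $u$. To the same accuracy, the attitude error follows the loop
$$
s\mapsto\exp\big(s(u)_\times\big)R_n,\qquad0\le s\le2\pi .
$$
The lift of this loop to the unit quaternions joins two opposite points, so its real part vanishes somewhere. The loop thus contains a rotation of angle $\pi$. For small $r$ and $\mu$, the attitude error exceeds $179^\circ$ in every such block of steps. ∎
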